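# Overheard Conversations Make Constant-Depth Adversarial Team Games PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study extensive-form adversarial team games in which the teammates share no secret before the play, may talk as long as they wish during the play, and are overheard by the adversary. We prove that, for every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-hard to distinguish games of value at least $1-\varepsilon$ from games of value at most $\varepsilon$. This holds for explicitly given trees of constant depth, with two teammates and binary payoffs. In the first case public communication is exactly as good as a private mediator, while in the second it is almost worthless. The best previous bound we know of is NP-hardness at inverse-polynomial precision. We also prove a matching upper bound for games with a common clock and any number of teammates: conversations of length polynomial in the game size and $1/\varepsilon$ are $\varepsilon$-optimal, and the value can be approximated in polynomial space. Finally, we show that the information complexity of a two-party relation with private outputs is PSPACE-hard to approximate within a fixed additive constant.

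## Introduction

Agents with a common goal often have to coordinate in the presence of an opponent. Adversarial team games (von Stengel and Koller 1997) are the standard model of this situation. A central question is how the means of communication of a team affect what it can achieve, and how hard it is to compute this.

Celli and Gatti (2018) address the question in extensive form for three scenarios. With a private mediator, the resulting equilibrium (TMECom) can be found in polynomial time. With preplay correlation only (TMECor), or with no communication (TME), the problem is NP-hard. For both, the approximate decision problem is in NP (Zhang, Farina, and Sandholm 2023), which leaves room for techniques such as integer programming and column generation.

Many teams have a channel but no privacy: radio traffic can be intercepted, and table talk is heard by every player. A long secret key would make such a channel private. Without a key, the team must weigh what each message tells a teammate against what it tells the adversary. Carminati et al. (2023, Theorem 4.5) consider this scenario and prove NP-hardness at inverse-polynomial precision. We are not aware of any previous upper bound. The difficulty is that the conversation has no prescribed length, and additional rounds of talk can matter (Aumann and Hart 2003). In related models, one-shot cheap talk is NP-hard to optimize (Babichenko et al. 2023), and optimal conversations can be computed for binary types (Paes Leme et al. 2023). For two-party information complexity, Braverman and Schneider (2015) bound the number of rounds by an exponential in the size of the truth table.

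**Original contributions.** We determine the complexity of approximating the value under public communication. The problem is PSPACE-complete for games with a common clock, formalized below as *levelled* games.

Our main result is the lower bound (Theorem 3). For every fixed $\varepsilon$, we build games of constant depth in which the TME and TMECor values are at most $\varepsilon$ and the TMECom value is at least $1-\varepsilon$. It is PSPACE-hard to tell whether public communication attains the TMECom value or yields at most $\varepsilon$. Hence, unless NP = PSPACE, no polynomial-time reduction to a mixed-integer linear program, or to any of the three classical scenarios, can approximate the value.

The rules of our games never refer to the messages. Nevertheless, the teammates can do well only by carrying out a long interactive proof between themselves, with coins they cannot rig. The same games show, unconditionally, that conversations of polynomial length can be necessary.

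We complement this with a polynomial bound on the length of near-optimal conversations and a polynomial-space algorithm, for any number of teammates (Theorem 2). Finally, we apply the construction to the information complexity of relations (Theorem 7).

## Preliminaries

We consider finite extensive-form games $\Gamma$, given explicitly with rational data. There is a team $T$ and an adversary $\mathcal A$, and each player has perfect recall. We denote by $L$ the set of leaves and by $U:L\to[0,1]$ the team's utility, which $\mathcal A$ minimizes. Chance moves are allowed, although the PSPACE-hardness of the value does not need them. The *sequence* of a player at a node is the list of her earlier information sets and actions. Players use behavioral strategies, which capture arbitrary private randomization (Kuhn 1953).

A conversation between two moves presupposes a common clock, so we assume that games are *levelled*. This means that the nodes form levels $V_1,\dots,V_D$ and $V_{D+1}=L$ according to their distance from the root, each of $V_1,\dots,V_D$ belongs to one player or to chance, and each information set lies in one level. We call $D$ the *depth*. A node with a single action gives a player an observation.

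Following Celli and Gatti (2018), we denote the team's maxmin value by $v_{\rm No}$ when the teammates randomize independently, by $v_{\rm Cor}$ when they secretly draw a joint plan before the play, and by $v_{\rm Com}$ when they privately pool their information during the play.

We write $d_{\rm TV}$ for total variation distance. Distances between strings are relative Hamming distances. Products of vectors are coordinatewise, and $|\mu|$ is the $\ell_1$ norm.

We use PCPs of proximity in the following form (Ben-Sasson et al. 2006; Dinur and Reingold 2006).

**Proposition 1.** *For every $\rho>0$ there are $\gamma\in(0,1]$ and a polynomial-time algorithm mapping a Boolean circuit to a 3CNF, over the inputs of the circuit and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every assignment violating less than a $\gamma$ fraction of the clauses is, on the inputs, within distance $\rho/2$ of an accepted input.*

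## Public Communication, Equilibria, and Inefficiency

**Definition 1 (Public extension).** The game $\Gamma^m$ is obtained from $\Gamma$ by inserting $m$ rounds of conversation before every level. In each round, the teammates in turn broadcast one bit. A bit may depend on the sender's sequence and on all previous bits. Every player, including $\mathcal A$, hears and remembers every bit. Utilities do not depend on the bits.

**Definition 2 (Public-communication value).** Let $v^m=v_{\rm No}(\Gamma^m)$ and $v_{\rm Pub}=\sup_m v^m$. An $\varepsilon$-TMEPub is a team strategy in some $\Gamma^m$ that guarantees $v_{\rm Pub}-\varepsilon$. The inefficiency due to eavesdropping is $PoU_{\rm Com/Pub}=v_{\rm Com}/v_{\rm Pub}$.

A mediator can simulate any conversation privately, so $v_{\rm No}\le v_{\rm Pub}\le v_{\rm Com}$. The following example is the building block of our reduction.

**Example 1 (Selective disclosure).** Alice holds a random bit $\sigma$, and her teammate Bob holds two random bits $\beta_0,\beta_1$. Both want to output $(\sigma,\beta_\sigma)$ while hiding $\beta_{1-\sigma}$ from $\mathcal A$. They succeed if Alice announces $\sigma$ and Bob replies with $\beta_\sigma$. The order matters: as long as $\sigma$ is uncertain, Bob cannot safely disclose either bit.

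## Finding an Approximate TMEPub

We describe a conversation by its effect on an observer's belief, as in Aumann and Hart (1986) and Ma and Ishwar (2013).

Fix a level with $k$ nodes, and let $\mu\in\mathbb R_+^k$ be a vector of weights on them. Call a vector *admissible* if, for some teammate, its entries depend only on her sequence. A broadcast bit corresponds to an admissible $\theta\in[0,1]^k$, and it splits $\mu$ into $\theta\mu$ and $(1-\theta)\mu$.

Call $g:\mathbb R_+^k\to\mathbb R_+$ *regular* if it is positively homogeneous and 1-Lipschitz in $\ell_1$. Then $0\le g(\mu)\le|\mu|$. Define

$$\mathcal Cg(\mu)=\max_{\theta\text{ admissible}}\big[g(\theta\mu)+g((1-\theta)\mu)\big].$$

The operator $\mathcal C$ preserves regularity, is monotone, commutes with adding a multiple of $|\mu|$, and satisfies $\mathcal Cg\ge g$. The function $\mathcal C^mg$ is the best value obtainable with $m$ bits. The limit $\mathcal C^\infty g$ is regular and is fixed by $\mathcal C$.

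**Lemma 1 (Short conversations).** *For every $k$ and $\varepsilon\in(0,1)$ there is $m=O(k^{27}\varepsilon^{-18})$ such that $\mathcal C^\infty g(\mu)\le\mathcal C^mg(\mu)+\varepsilon|\mu|$ for all regular $g$ and all $\mu$.*

The proof is in the Appendices. The bound does not depend on the number of teammates.

**Theorem 2 (TMEPub computation).** *For every levelled game and $\varepsilon>0$, an $\varepsilon$-TMEPub exists in $\Gamma^m$ for some $m=\mathrm{poly}(|L|,D,1/\varepsilon)$. Moreover, $v_{\rm Pub}$ can be computed within additive error $\varepsilon$ in space polynomial in the size of the game and $1/\varepsilon$.*

**Proof.** A behavior $b$ at level $t$ assigns a distribution over actions to each information set of that level. It maps weights $\mu$ on $V_t$ to weights $\mu\cdot b$ on $V_{t+1}$. This map preserves mass and does not increase $\ell_1$ distances. For $m\in\mathbb N\cup\{\infty\}$, let

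$$G^m_{D+1}(\mu)=\sum_{l\in L}\mu(l)U(l),\qquad H^m_t(\mu)=\operatorname*{opt}_b\,G^m_{t+1}(\mu\cdot b),\qquad G^m_t=\mathcal C^mH^m_t.$$

Here opt is a maximum at a teammate's level and a minimum at a level of $\mathcal A$. At a chance level, $b$ is fixed. All these functions are regular.

*We first show $v_{\rm Pub}\le G_1^\infty(1)$.* Fix a team strategy. For a transcript $\tau$, let $\mu_\tau(x)$ be the probability of producing $\tau$ and reaching node $x$. The adversary can compute $\mu_\tau$ from $\tau$, and at each of her levels she uses a minimizing $b$. Consider the sum over $\tau$ of the current function, $G_t^\infty$ or $H_t^\infty$, evaluated at $\mu_\tau$. This sum never increases. It starts at $G_1^\infty(1)$ and ends at the team's expected utility.

*Next we show $v^{m+e}\ge G_1^m(1)$, where $e=\lceil\log_2(|L|+1)\rceil$.* We prove by backward induction that, for every $\mu$, some team continuation guarantees weighted utility $G_t^m(\mu)$. It uses $m$ rounds before level $t$ and $m+e$ rounds before later levels. Conversations, team moves, and chance moves follow directly from the recursion.

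Suppose level $t$ belongs to $\mathcal A$. For a team continuation $\pi$, an information set $h$, and an action $a$, let $z_{h,a}(\pi)$ be the worst-case utility collected from the nodes of $h$, weighted by $\mu$, when $a$ is played. By perfect recall, $\pi$ guarantees $\sum_{h,a}b(h,a)z_{h,a}(\pi)$ from $\mu\cdot b$. By induction, for each $b$ some $\pi$ makes this at least $H_t^m(\mu)$.

The vectors $z(\pi)$ form a compact set in dimension at most $|L|$. By the minimax and Carathéodory theorems, one lottery over at most $|L|+1$ continuations guarantees $H_t^m(\mu)$ against every $b$. After the adversary's move, a teammate draws from this lottery and announces the outcome in $e$ rounds. If $t=D$, no lottery is needed.

Applying Lemma 1 at each level with error $\varepsilon/(2D)$ gives $G_1^\infty(1)-G_1^m(1)\le\varepsilon/2$ for a polynomial $m$. This proves the first claim.

For the second, restrict the entries of $\theta$ and of the players' behaviors to multiples of $1/Z$. Each of the $D(m+1)$ steps of the recursion incurs error at most $2|L||\mu|/Z$, and these errors add. A polynomial $Z$ therefore gives total error at most $\varepsilon/2$. All numbers have a common denominator of polynomial bit length, so depth-first evaluation uses polynomial space. $\square$

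## Hardness of Approximating a TMEPub

**Theorem 3 (TMEPub complexity).** *Fix $\varepsilon\in(0,1/2)$. A quantified Boolean formula $\varphi$ can be mapped in polynomial time to a levelled game with two teammates, utilities in $\{0,1\}$, and depth $O(\log(1/\varepsilon))$, such that:*

1. *$v_{\rm No}\le v_{\rm Cor}\le\varepsilon$ and $v_{\rm Com}\ge1-\varepsilon$;*
2. *if $\varphi$ is true, then $v_{\rm Pub}=v_{\rm Com}$;*
3. *if $\varphi$ is false, then $v_{\rm Pub}\le\varepsilon$;*
4. *in both cases, $v^m\le\varepsilon$ for all $m\le c|\varphi|$, where $c>0$ is an absolute constant.*

Together with Theorem 2, this shows that distinguishing $v_{\rm Pub}\ge1-\varepsilon$ from $v_{\rm Pub}\le\varepsilon$ is PSPACE-complete. It also shows that $PoU_{\rm Com/Pub}$ is PSPACE-hard to approximate within any constant factor. By item 4, a team that can obtain $1-\varepsilon$ may need $|L|^{\Omega_\varepsilon(1)}$ rounds to obtain more than $\varepsilon$.

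In the reduction, Alice acts as the prover of an interactive proof, and Bob tosses the coins. There are two obstacles. Bob wants Alice to succeed, and no rule of the game can inspect what they say. We enforce the order "message first, coin second" through Example 1, applied to one random position of the encoded proof. The team must hide which position this is, and so it must treat almost every round as the one being tested.

**Records.** We first need an interactive proof that remains sound when many of its coins are rigged.

**Definition 3.** A *record* is a list $(M_t,r_t)_{t=1}^R$, where the $r_t$ are bits and the $M_t$ are strings of a common length. Each $M_t$ includes $t$ and $r_1,\dots,r_{t-1}$. A set of records is *playable* if there are functions $M_t(r_1,\dots,r_{t-1})$ that produce a record of the set for every $r\in\{0,1\}^R$. It is *$\rho$-predictable* if there is one function $\pi$ such that every record of the set has $\pi(M_t)\ne r_t$ in at most $\rho R$ rounds.

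If a string belongs to a known set $S$, its bits can be predicted in order with at most $\log_2|S|$ mistakes, by following the majority of the remaining candidates. This is the halving rule (see Littlestone 1988). In particular, every set of at most $2^{\rho R}$ records is $\rho$-predictable.

**Lemma 4 (Record construction).** *Fix $\rho\in(0,1)$. From $\varphi$ one can build in polynomial time a circuit recognizing a set of valid records, with $R\ge|\varphi|$. This set is playable if $\varphi$ is true and $\rho$-predictable if $\varphi$ is false.*

The proof, in the Appendices, adapts the protocol of Shamir (1992) and Shen (1992). Having the prover repeat the history and keep old claims open follows the random-debate constructions of Condon et al. (1997).

**Tables.** Take an explicit binary linear code of distance at least $2\kappa$, where $\kappa>0$ is an absolute constant (Justesen 1972). Double its length by appending zeros, and call the result $C$. The words $C(M)\oplus s$, where the bit $s$ is added to every position, are at pairwise distance at least $\kappa$. Set

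$$\rho=\kappa^4/2^{20}.$$

A *valid table* is obtained from a valid record and arbitrary bits $s_1,\dots,s_R$. It has a *cell* $(t,i)$ for each round $t$ and code position $i$, with content

$$\big(C(M_t)_i\oplus s_t,\ r_t\big)\in\{0,1\}^2.$$

Valid tables can be recognized in polynomial time. Proposition 1 therefore gives a constant $\gamma$ and a 3CNF $\psi$. If an assignment violates less than a $\gamma$ fraction of $\psi$, it differs from some valid table on at most a $\rho$ fraction of the table cells. We place each auxiliary variable in an *auxiliary cell* of its own, with an unused second bit.

**The game $\Gamma_\varphi$.** The game has seven levels.

- *Level 1.* Chance draws independent uniform bits $\sigma,\beta_0,\beta_1$. Independently, it draws questions $q=(q_1,q_2)$ in one of two equally likely modes. In *disclosure mode*, $q_1=q_2$ is a uniform table cell. In *clause mode*, $q_2$ is a uniform clause of $\psi$, and $q_1$ is the cell of a uniform literal of that clause.
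- *Levels 2 and 3.* Alice observes $(q_1,\sigma)$. Bob observes $(q_2,\beta_0,\beta_1)$.
- *Levels 4 and 5.* Alice chooses a content for her cell. Bob chooses a content for each cell in his question. No other player observes these answers.
- *Levels 6 and 7.* Chance selects one of the three tests below uniformly and tells $\mathcal A$ which one. Then $\mathcal A$ moves.

The team receives 1 if it passes the selected test, and 0 otherwise.

1. *Answer test.* In disclosure mode, both answers must equal $(\sigma,\beta_\sigma)$. In clause mode, Bob's answer must satisfy the clause and agree with Alice's on her cell. The move of $\mathcal A$ is irrelevant.
2. *Leak test.* With equal probability, $\mathcal A$ is shown $q$ or an independent sample from the same distribution. She guesses which it is, and the team passes if she is wrong.
3. *Secrecy test.* $\mathcal A$ is shown $(q,\sigma)$ and guesses $\beta_{1-\sigma}$. The team passes if she is wrong.

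Penalizing leaks about the questions is an idea used by Carminati et al. (2023) and, with quantum questions, by Ben-Or, Hassidim, and Pilpel (2008). There it makes communication useless. Here the tests make a long conversation necessary and constrain its order.

By guessing at random, $\mathcal A$ holds the team to $2/3$. A mediator attains $2/3$ for every $\varphi$.

**Lemma 5 (Completeness).** *If $\varphi$ is true, some team strategy in $\Gamma_\varphi^R$ obtains $2/3$ against every strategy of $\mathcal A$.*

**Proof.** The teammates talk only before level 4. In round $t$, both compute $M_t=M_t(r_1,\dots,r_{t-1})$.

If Alice's question is a cell $(t,i)$, she broadcasts $s_t=\sigma\oplus C(M_t)_i$. Otherwise she broadcasts a fresh uniform bit $s_t$. If Bob's question is a cell $(t,i)$, he recovers $\sigma$ from $s_t$ and broadcasts $r_t=\beta_\sigma$. Otherwise he broadcasts a fresh uniform bit $r_t$.

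The transcript determines a valid table. Both teammates answer according to its lexicographically first extension satisfying $\psi$, so they always pass the answer test. Given $q$, each $s_t$ and $r_t$ is uniform conditionally on the earlier bits, so the transcript is independent of $q$. Finally, $\beta_{1-\sigma}$ is never used. Each of the other two tests is therefore passed with probability $1/2$. $\square$

**Lemma 6 (Soundness).** *Let $\eta=\gamma\rho/200$. If a team strategy in $\Gamma_\varphi^m$ guarantees $2/3-\eta$, then some set of at most $2^{14m}$ valid records is not $\rho$-predictable.*

The proof is in the Appendices. Its idea is the following. The answer and leak tests let us decode a valid record from the transcript. For each $t$, we stop the conversation as soon as the codeword in row $t$ is essentially determined. Only a bit sent by Alice can cause this event. Just before that bit, secrecy prevented Bob from disclosing his coin. Thus there is a moment at which $M_t$ is known and $r_t$ is not, and no function of $M_t$ can predict $r_t$.

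**Proof of Theorem 3.** By Lemmas 4 and 6, $v^m(\Gamma_\varphi)\le2/3-\eta$ for every $m$ if $\varphi$ is false. By Lemma 6 and the halving rule, the same bound holds for every $\varphi$ if $14m\le\rho R$.

Play $J$ copies of $\Gamma_\varphi$ in sequence, with the information sets of each copy revealing the leaves reached in earlier copies. The team receives 1 if it wins at least $(2/3-\eta/2)J$ copies. Let $B(x)$ be the probability that a binomial variable with parameters $J,x$ reaches this threshold. By Hoeffding's inequality, some $J=O(\log(1/\varepsilon))$ gives $B(2/3)\ge1-\varepsilon$ and $B(2/3-\eta)\le\varepsilon$. The resulting tree has polynomial size.

A mediator wins each copy with conditional probability $2/3$, and random guessing prevents it from doing better. Thus $v_{\rm Com}=B(2/3)$. Repeating the strategy of Lemma 5 proves item 2.

Under preplay correlation, Bob's answer is independent of the current $\sigma$. Against random guessing, each copy is then won with conditional probability at most $(3/4+1/2+1/2)/3=7/12\le2/3-\eta$. This proves item 1.

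Under public communication, condition on the leaves and the transcript of the earlier copies. The team's behavior in the current copy is a strategy of $\Gamma_\varphi^m$, and $\mathcal A$ knows which one when she moves. In the cases of items 3 and 4, with $c=\rho/14$, her best response holds the conditional winning probability to $2/3-\eta$. The team therefore obtains at most $B(2/3-\eta)\le\varepsilon$. $\square$

**Removing chance.** The chance probabilities above have a common denominator $Z$ of polynomial magnitude. Replace each chance move by two unobserved choices in $\mathbb Z_Z$, one by $\mathcal A$ and one by Alice, whose sum selects the outcome. Either side can choose its summand uniformly and then ignore it, which reduces the other summand to private randomness. All four values are preserved, so items 1–3 also hold for games without chance.

## Hardness of Information Complexity

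Braverman and Schneider (2015, Open Problem 1.3) ask how hard it is to approximate the information complexity of a Boolean function from its truth table. Our construction gives a lower bound for the analogous problem on relations.

A *task* consists of a distribution over inputs $(X,Y)$ and a table listing the allowed output pairs for each input pair. A finite private-coin protocol with transcript $\tau$ solves the task if the outputs, which the two parties compute privately, are always allowed. Its internal cost is $I(X;\tau\mid Y)+I(Y;\tau\mid X)$. Its external cost is $I(X,Y;\tau)$, which is never smaller (Barak et al. 2013). The internal and external information complexities are the infima of these costs, in bits.

**Theorem 7.** *For an absolute constant $c'>0$, it is PSPACE-hard to distinguish tasks for which both information complexities are at most $5/4$ from tasks for which both are at least $5/4+c'$.*

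**Proof.** Let $X=(q_1,\sigma)$ and $Y=(q_2,\beta)$, where $\beta=(\beta_0,\beta_1)$. With probability $1/2$, the questions are drawn as in $\Gamma_\varphi$, and the outputs must pass the answer test. Otherwise, two cells are drawn independently from the law of $q_1$ in $\Gamma_\varphi$. Bob receives both, and Alice receives one of them at random. In every case, Bob also outputs one bit for each cell in his question, and the bit for Alice's cell must equal $\sigma$. Disclosure mode now has probability $1/4$.

If $\varphi$ is true, use the protocol of Lemma 5 with one more bit from Alice. This bit is $\sigma$ if her cell is auxiliary, and uniform otherwise. The protocol solves the task, and $\tau$ is independent of $q$. Given $q$, it reveals $\sigma$, reveals $\beta_\sigma$ in disclosure mode, and reveals nothing else about the inputs. Its external cost is $5/4$.

Conversely, by the chain rule, the internal cost of any protocol solving the task is

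$$I(q_1;\tau\mid q_2,\beta)+I(\sigma;\tau\mid q,\beta)+I(q_2;\tau\mid q_1,\sigma)+I(\beta;\tau\mid q,\sigma).$$

Correctness gives $I(\sigma;\tau\mid q,\beta)=1$ and $I(\beta_\sigma;\tau\mid q,\sigma)\ge1/4$. Since $q,\sigma,\beta_0,\beta_1$ are independent, the cost is at least

$$\tfrac54+I(q_1;\tau\mid q_2)+I(q_2;\tau\mid q_1)+I(\beta_{1-\sigma};\tau\mid q,\sigma).$$

Suppose it is below $5/4+c'$. By Pinsker's inequality, the adversary's advantage in the secrecy test is $O(\sqrt{c'})$. Likewise, the law of $\tau$ given $q$ is on average $O(\sqrt{c'})$-close both to its law given $q_1$ and to its law given $q_2$.

Applying this to the two-cell questions shows that the laws of $\tau$ given two independent values of $q_1$ are on average $O(\sqrt{c'})$-close. By the triangle inequality, the advantage in the leak test is also $O(\sqrt{c'})$. The protocol therefore guarantees $2/3-O(\sqrt{c'})$ in some $\Gamma^m_\varphi$. For small $c'$, Lemmas 4 and 6 imply that $\varphi$ is true. $\square$

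## Conclusions

Approximating the value of a levelled adversarial team game is in P with a private channel and in NP with no channel. We have shown that it is PSPACE-complete with an overheard channel. The hardness holds at constant depth, with two teammates, and for any fixed gap.

Three questions remain. The first is the exact polynomial governing the length of near-optimal conversations. The second is whether $PoU_{\rm Com/Pub}$ is PSPACE-hard to approximate within a polynomial factor. The third is whether Theorem 7 extends from relations to Boolean functions.

# Appendices

## A. Proof of Lemma 1

We build a function close to $\mathcal C^mg$ that dominates $g$ and that no further bit can improve. Smoothing an approximate solution of a dynamic program for this purpose is a technique of Krylov (2000).

**Averaging and smoothing.** Let $m\ge8$ and $F=\frac1m\sum_{j=0}^{m-1}\mathcal C^jg$. Then $F$ is regular, $g\le F\le\mathcal C^mg$, and $\mathcal CF\le F+|\mu|/m$.

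Put $a=\varepsilon/4$. Let $\xi_1,\dots,\xi_k$ be independent, with a fixed smooth density supported in $[0,1]$, and define $W(\mu)=\mathbb E\,F(e^{-a\xi}\mu)$. The function $W$ is continuous and homogeneous, and it is smooth on the open orthant. Coordinatewise products commute, so

$$|W-F|\le a|\mu|,\qquad \mathcal CW\le W+|\mu|/m.\tag{1}$$

In the coordinates $y=\log\mu$, the function $W$ is a convolution of $F(e^y)$, whose $j$-th partial derivative is at most $e^{y_j}$ in absolute value. In any derivative of order at most three that involves $y_j$, put one $y_j$-derivative on $F$ and the others on the density. Returning to the coordinates $\mu$, we obtain $A=O(a^{-2})$, with $A\ge1$, such that

$$|\mu_i\mu_j\,\partial_{ij}W|\le A\min(\mu_i,\mu_j),\qquad|\mu_i\mu_j\mu_l\,\partial_{ijl}W|\le A|\mu|.\tag{2}$$

**Bounded directions.** Fix $\mu>0$ with $|\mu|=1$, and let $Q(f)=\sum_{i,j}\mu_i\mu_j\,\partial_{ij}W(\mu)f_if_j$. Let $f$ be admissible with $\|f\|_\infty\le1$, and put $w(s)=W(\mu(1+sf))$. Then $w''(0)=Q(f)$, and (2) gives $|w'''|\le12Ak^3$ on $[-1/2,1/2]$.

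By (1) with $\theta=(1+sf)/2$, we have $w(s)+w(-s)-2w(0)\le2/m$. Taylor's theorem at $s=m^{-1/3}$ yields

$$Q(f)\le6Ak^3m^{-1/3}.\tag{3}$$

**Arbitrary directions.** Let $S(f)=\sum_j\sqrt{\mu_j}\,f_j^2$, and take an admissible $f$ with $S(f)=1$. Let $f'$ be obtained by zeroing the entries larger than $\Lambda=m^{1/12}$ in absolute value. It is admissible, so (3) gives $Q(f')\le6Ak^3m^{-1/6}$.

Every term of $Q(f)-Q(f')$ has, up to symmetry, $|f_j|\ge|f_i|$ and $|f_j|>\Lambda$. Since $\mu_j\le f_j^{-4}$, (2) bounds this term by $A\mu_jf_j^2\le A\Lambda^{-2}$. By scaling, every admissible $f$ satisfies

$$Q(f)\le7Ak^3m^{-1/6}S(f).\tag{4}$$

**A concave correction.** Let $\Phi(\mu)=(\sum_j\sqrt{\mu_j})^2\le k|\mu|$. Its second derivative in direction $f\mu$ is

$$-\tfrac14\sum_{i,j}\sqrt{\mu_i\mu_j}\,(f_i-f_j)^2.$$

By homogeneity, neither this expression nor $Q(f)$ changes when a constant is added to $f$. We may thus assume that $f$ vanishes at a coordinate of weight at least $1/k$. The expression is then at most $-S(f)/(2\sqrt k)$.

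Set $\lambda=14Ak^{7/2}m^{-1/6}$. By (4), $W^*=W+\lambda\Phi$ has nonpositive second derivative in every direction $f\mu$ with $f$ admissible. Hence $\theta\mapsto W^*(\theta\mu)$ is concave on the admissible vectors of each teammate. Homogeneity and continuity give $\mathcal CW^*\le W^*$ on the whole orthant. Since $g\le W^*+a|\mu|$,

$$\mathcal C^\infty g\le W^*+a|\mu|\le\mathcal C^mg+(2a+\lambda k)|\mu|.$$

Some $m=O(k^{27}\varepsilon^{-18})$ makes $\lambda k\le\varepsilon/2$. $\square$

## B. Proof of Lemma 4

**Arithmetization.** We may assume that $\varphi$ is prenex with a 3CNF matrix. Arithmetize the matrix over $\mathbb F_2$. Eliminate the quantifiers from the inside out, linearizing every variable before each elimination. Writing $f^0,f^1$ for the restrictions of $f$ to $x_i=0,1$, the operations are

$$\forall:\ f^0f^1,\qquad\exists:\ 1-(1-f^0)(1-f^1),\qquad\text{linearization}:\ (1-x_i)f^0+x_if^1.$$

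This gives polynomials $f_H,\dots,f_0$ of total degree at most $d$, where $H$ and $d$ are polynomial in $|\varphi|$. The polynomial $f_H$ can be evaluated efficiently, and $f_0$ is the constant truth value of $\varphi$. For $j<H$, the value $f_j(x)$ is given by one of the rules above from the values of $f_{j+1}$ at two points, the *children* of $x$.

Let $K=\max\{|\varphi|,\lceil2H/\rho\rceil\}$ and $\ell=\lceil(2/\rho)\log_2(2Kd)\rceil$. We work over $\mathbb F=\mathbb F_{2^\ell}$, a field of polynomial size with at least $2K$ elements.

**Valid records.** A *claim of rank $j$* is an assertion $f_j(x)=y$. Initially the only claim is $f_0(0)=1$. Claims are never deleted. There are $K$ stages, each with three steps.

1. For each rank $j<H$ that has claims, let $\chi_j$ be the curve of least degree that passes through the children of all their points, in a fixed order and at fixed distinct parameters. The prover supplies a univariate polynomial $g_j$ of degree at most $2Kd$. When its values at those parameters are substituted for the values of $f_{j+1}$, they must yield every claim of rank $j$.
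2. An element $z\in\mathbb F$ is given by the next $\ell$ bits of $r$.
3. For each rank $j$ treated in step 1, the claim $f_{j+1}(\chi_j(z))=g_j(z)$ is added.

Each rank has at most $K$ claims, so $\deg\chi_j<2K$. There are $R=K\ell$ rounds, one per bit. The string $M_t$ lists $t$, the bits $r_1,\dots,r_{t-1}$, and all polynomials supplied before $r_t$, padded to a common length.

A record is valid if it has this form, all requirements of step 1 hold, and all claims of rank $H$ are true. This can be checked in polynomial time.

If $\varphi$ is true, choosing $g_j=f_{j+1}\circ\chi_j$ keeps every claim true for every $r$. The valid records are therefore playable.

**The predictor.** Let $\varphi$ be false, and consider a valid record. At the start of a stage, let $j$ be the largest rank with a false claim. It exists because the initial claim is false, and $j<H$ by validity. Then $g_j\ne f_{j+1}\circ\chi_j$, so these polynomials agree on a set $S\subseteq\mathbb F$ of at most $2Kd$ points. The set $S$ is determined by each $M_t$ of the stage.

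The predictor applies the halving rule to $S$, and outputs 0 when no candidate remains or the input is malformed. If $z\in S$, it makes at most $\log_2(2Kd)$ mistakes in the stage. If $z\notin S$, a false claim of rank $j+1$ is added, which can happen in at most $H$ stages. The total number of mistakes is at most $H\ell+K\log_2(2Kd)\le\rho R$. $\square$

## C. Proof of Lemma 6

Fix a team strategy guaranteeing $2/3-\eta$. Let $\tau$ be the whole transcript, which has $14m$ bits. Let $P$ be its law, and $P_q$ its law given $q$. For a table cell $u$, the symbols $P_u$, $\Pr_u$ and $\mathbb E_u$ refer to disclosure mode with question $u$. We write $\operatorname{avg}$ for uniform averages.

**Step 1: Factorization.** The probability of a prefix $p$ of the transcript, given the inputs, factors as

$$F_1(p,q_1,\sigma)\,F_2(p,q_2,\beta_0,\beta_1).$$

Appending a bit of Bob leaves $F_1$ unchanged, and appending a bit of Alice leaves $F_2$ unchanged. For $p=\tau$, the same factorization holds with each answer included in its owner's factor.

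Consequently, given $q$ and $p$, the private data of Alice and Bob are independent. The conditional law of Alice's data is determined by her factor, so it depends only on $(p,q_1)$. The same holds for Bob and $(p,q_2)$. When a normalizing sum vanishes, we take the corresponding law to be uniform.

**Step 2: Decoding a record.** Against a best response, the three tests are passed with probabilities at most $1$, $1/2$ and $1/2$. Each is therefore within $3\eta$ of its bound. In the leak test, the adversary's optimal success probability is $\frac12+\frac12\mathbb E_q\,d_{\rm TV}(P_q,P)$. Hence, conditionally on either mode, the answer test fails with probability at most $6\eta$, and the average of $d_{\rm TV}(P_q,P)$ is at most $12\eta$.

For every cell $u$, let $\alpha_\tau(u)$ be Alice's most likely answer given $(\tau,u)$. Any other answer has conditional probability at most $1/2$. By conditional independence, in either mode, Bob's content for $q_1$ differs from $\alpha_\tau(q_1)$ with probability at most $12\eta$. In disclosure mode this gives

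$$\operatorname{avg}_u\Pr\nolimits_u[\alpha_\tau(u)\ne(\sigma,\beta_\sigma)]\le18\eta.$$

In clause mode, consider the event that Bob's answer violates the clause or differs from $\alpha_\tau$ on $q_1$. It has probability at most $18\eta$. If we draw $\tau$ from $P$ independently of $q$, and then draw Bob's answer from its conditional law, the probability is at most $30\eta$. In this experiment, the chosen literal is independent of $\tau$ and of Bob's answer, given the clause. Whenever $\alpha_\tau$ violates the clause, the event holds for at least one of the three literals. Thus $\alpha_\tau$ violates at most a $90\eta$ fraction of $\psi$ in expectation under $P$.

By Markov's inequality and Proposition 1, with probability at least $1-90\eta/\gamma>0$, the assignment $\alpha_\tau$ differs from some valid table on at most a $\rho$ fraction of the table cells. For every $\tau$, choose a nearest valid table. Write its record as $(M_t,r_t)_t$ and its content at $u=(t,i)$ as $(c_u,r_t)$. All of these are functions of $\tau$.

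Set $\zeta=2\rho$. Since $18\eta+12\eta+\rho+90\eta/\gamma\le\zeta$, we obtain

$$\operatorname{avg}_u d_{\rm TV}(P_u,P)\le\zeta,\qquad\operatorname{avg}_u\Pr\nolimits_u[(c_u,r_t)\ne(\sigma,\beta_\sigma)]\le\zeta.\tag{5}$$

At most $2^{14m}$ records have been chosen. Suppose, for a contradiction, that they are $\rho$-predictable by a function $\pi$.

**Step 3: Secrecy throughout the conversation.** For a prefix $p$, define

$$e_u(p)=\min_s\Pr\nolimits_u[\sigma=s\mid p],\qquad b_{u,s}(p)=\mathbb E_u[(-1)^{\beta_s}\mid p],\qquad B_u(p)=\max_s|b_{u,s}(p)|.$$

By Step 1, only Alice's bits change $e_u$, and only Bob's bits change $B_u$. Let

$$Y_u(p)=\sum_s\Pr\nolimits_u[\sigma=s\mid p]\,|b_{u,1-s}(p)|=\sum_s\Big|\mathbb E_u\big[\mathbf 1_{\sigma=s}(-1)^{\beta_{1-s}}\mid p\big]\Big|.$$

Under $P_u$, this is a submartingale with values in $[0,1]$, and $Y_u\ge e_uB_u$.

In the secrecy test, $\mathcal A$ can succeed with probability at least $\frac12+\frac14\operatorname{avg}_u\mathbb E_uY_u(\tau)$. Hence $\operatorname{avg}_u\mathbb E_uY_u(\tau)\le12\eta\le\zeta$. Doob's maximal inequality at threshold $\sqrt\zeta$ gives

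$$\operatorname{avg}_u\mathbb E_u\Big[\max_{p\text{ prefix of }\tau}e_u(p)B_u(p)\Big]\le2\sqrt\zeta.\tag{6}$$

**Step 4: The moment of commitment.** Let $\delta=\kappa/16$. For each $t$, let $p_t$ be the shortest prefix of $\tau$ with $\operatorname{avg}_ie_{(t,i)}(p_t)\le\delta$. It is nonempty, because $e_u=1/2$ at the empty prefix. Let $p_t^-$ be $p_t$ without its last bit, and put $w_{(t,i)}=e_{(t,i)}(p_t^-)$. If no such prefix exists, put $p_t=\tau$ and $w_{(t,i)}=0$.

The length of $p_t$ is a stopping time, and the weights $w_{(t,i)}$ are functions of $p_t$. Write

$$w_t=\operatorname{avg}_iw_{(t,i)},\qquad\bar w=\operatorname{avg}_t\mathbb E_P\,w_t.$$

The least probability of error in guessing $\sigma$ from $\tau$ is $\mathbb E_ue_u(\tau)$. So (5) gives $\operatorname{avg}_u\mathbb E_Pe_u(\tau)\le2\zeta$. If the threshold is crossed, then $w_t>\delta$. Otherwise $\operatorname{avg}_ie_{(t,i)}(\tau)>\delta$. Therefore

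$$\bar w\ge\delta-2\zeta.\tag{7}$$

When the threshold is crossed, the last bit of $p_t$ is Alice's. Thus $B_u(p_t)=B_u(p_t^-)$ for $u=(t,i)$, and (6) yields

$$\operatorname{avg}_u\mathbb E_u[w_uB_u(p_t)]\le2\sqrt\zeta.\tag{8}$$

For $u=(t,i)$, let $\hat c_u$ be the more likely value of $\sigma$ given $u$ and $p_t$. Decode $(\hat c_{(t,i)})_i$ to a nearest word $C(\hat M_t)\oplus s$, and set $\hat r_t=\pi(\hat M_t)$. The bit $\hat r_t$ is a function of $p_t$. We bound from both sides the weighted error

$$\mathcal E=\operatorname{avg}_t\mathbb E_P\big[w_t\mathbf 1_{\hat r_t\ne r_t}\big].$$

**Step 5: The message is already known.** For $u=(t,i)$, conditioning on $p_t$ gives

$$\mathbb E_u[w_t\mathbf 1_{\hat c_u\ne\sigma}]=\mathbb E_u[w_te_u(p_t)].$$

Use (5) three times: to pass from $P$ to $P_u$, to replace $c_u$ by $\sigma$, and to return to $P$. This gives

$$\operatorname{avg}_u\mathbb E_P[w_t\mathbf 1_{\hat c_u\ne c_u}]\le\operatorname{avg}_u\mathbb E_P[w_te_u(p_t)]+3\zeta\le\delta\bar w+3\zeta.$$

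If $\hat r_t\ne r_t$, then either $\pi(M_t)\ne r_t$, or $\hat c$ and $c$ differ on at least a $\kappa/2$ fraction of row $t$. Hence

$$\mathcal E\le\zeta+\frac2\kappa(\delta\bar w+3\zeta)=\frac{\bar w}8+\zeta+\frac{6\zeta}\kappa.\tag{9}$$

**Step 6: The coin is not yet known.** Given $u=(t,i)$ and $p_t$, the bit $\sigma$ is independent of $(\beta_0,\beta_1)$. Therefore

$$\Pr\nolimits_u[\hat r_t\ne\beta_\sigma\mid p_t]\ge\frac{1-B_u(p_t)}2.$$

Since $\mathcal E=\operatorname{avg}_u\mathbb E_P[w_u\mathbf 1_{\hat r_t\ne r_t}]$, inequalities (5) and (8) give

$$\mathcal E\ge\operatorname{avg}_u\mathbb E_u[w_u\mathbf 1_{\hat r_t\ne\beta_\sigma}]-2\zeta\ge\frac{\bar w}2-\sqrt\zeta-3\zeta.\tag{10}$$

Combining (7), (9) and (10),

$$\frac{3\kappa}{128}=\frac{3\delta}8\le\sqrt\zeta+5\zeta+\frac{6\zeta}\kappa\le\frac{12\sqrt\zeta}\kappa.$$

Thus $\zeta\ge\kappa^4/2^{18}$, which contradicts $\zeta=2\rho=\kappa^4/2^{19}$. $\square$
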